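# Which concave recursive programs have a turnpike? A characterization for finitely many shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic dynamic programs whose objective is generated by a strongly concave negative aggregator and a concave, risk averse certainty equivalent $\mathbf M$. The state space is compact and convex, its interior is uniformly reachable, and shocks follow a finite Markov chain with positive transition probabilities. We prove that the neighborhood turnpike theorem for patient agents holds throughout this class if and only if $\mathbf M(f-k)+k$ tends to the expectation of $f$ as $k\to\infty$. Under smoothness and interiority, this condition gives exponential convergence and a unique stationary distribution. It holds for concave Epstein–Zin power means and fails for every translation invariant $\mathbf M$ other than the expectation. Whenever it fails, one quadratic problem has three ergodic distributions, and an open set of return functions generates chaos, at all discount factors close to one.

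**Keywords:** Turnpike Theorem; Recursive Objective; Certainty Equivalent; Strong Concavity; Optimal Chaos.

**JEL Classification:** C61, C62, D81, O41

## 1 Introduction

A central conclusion of optimal growth theory is that concavity and patience make the long run independent of the initial state. For additive objectives this was shown by Scheinkman [21] and McKenzie [13], and Montrucchio [16] expressed the required patience in terms of curvature. Stochastic versions begin with Brock and Mirman [5] and reach multisector models in [4], [7] and [12]. Complicated optimal paths do exist ([3], [15]), but their entropy is limited by discounting [18], and the examples of Nishimura and Yano [19] change with the discount factor as it approaches one.

Less is known for recursive objectives, whose study through aggregators goes back to Lucas and Stokey [10]. Montrucchio and Privileggi [17] develop negative dynamic programming for strongly concave aggregators and solve the Bellman equation with a nonlinear certainty equivalent. They do not examine the behavior of optimal plans. The long-run results under uncertainty that we know of, such as [9], [1] and [11], concern a single state variable. Turnpike behavior with risk measures in the stage cost is observed numerically in [22].

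This paper determines which certainty equivalents preserve the turnpike theorem. We keep the strong concavity and the lower discount bound of [17]. We assume a compact state space with reachable interior, finitely many shocks with positive transition probabilities, and a concave, risk averse certainty equivalent. The answer (Theorem 4) is a single condition, *asymptotic risk neutrality*: the premium for a fixed risk must vanish as the utility level tends to $-\infty$.

Under this condition, optimal plans of patient agents stay close on average, in any dimension. With smoothness and interiority they converge to each other exponentially (Theorem 1). This covers Epstein–Zin utility when risk aversion is at least the inverse of the elasticity of substitution and that elasticity is below one.

Without the condition, no degree of patience suffices. A fixed quadratic problem has three ergodic distributions (Theorem 2), and a fixed open set of returns has a chaotic policy (Theorem 3). This applies to risk-sensitive preferences with any positive sensitivity, and to maxmin preferences with any set of priors that strictly contains the true law. For risk-sensitive preferences we also obtain an indeterminacy theorem without impatience. Any family of Lipschitz maps that includes one contraction is optimal at every discount factor, for returns whose size and curvature are controlled uniformly (Theorem 5).

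The reason is that concavity stabilizes optimal plans in mean square under the agent's *marginal weights* on shocks, whereas the plans evolve under the true probabilities. Any lasting gap between the two leaves room for almost sure instability. Relative entropy measures this gap, as it does in the theory of market selection [2].

Section 2 presents the model and bounds that are uniform in the discount factor. Section 3 proves the turnpike theorem, Section 4 its converse, and Section 5 the indeterminacy theorem. The Appendix contains auxiliary results on concave functions and tent maps.

## 2 Preliminaries

Shocks follow a Markov chain on a finite set $Z$, with all $P(z,z')>0$ and stationary law $\pi$. Write $E_zf=\sum_{z'}P(z,z')f(z')$, and identify numbers with constant vectors. The certainty equivalent $\mathbf M(z,\cdot):\mathbb R^Z_-\to\mathbb R_-$ satisfies the following throughout.

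**M. 1** *$\mathbf M(z,\cdot)$ is nondecreasing and concave, and $\mathbf M(z,k)=k$ for constants $k\le0$.*

**M. 2** *$\mathbf M(z,f)\le E_zf$ for all $z$ and $f$.*

**Proposition 1** *Each $\mathbf M(z,\cdot)$ is nonexpansive in the supnorm. For every $f\in\mathbb R^Z$ the limit*
$$\mathbf M_\infty(z,f)=\lim_{k\to\infty}\,[\mathbf M(z,f-k)+k]$$
*exists, locally uniformly in $f$. It is concave, nondecreasing and at most $E_zf$. It is translation invariant: $\mathbf M_\infty(z,f+k)=\mathbf M_\infty(z,f)+k$.*

**Proof.** The bracket is concave in $k\ge\max f$ and lies between $\min f$ and $\max f$. Hence it is nondecreasing and converges. In particular $\mathbf M(z,f-k)\ge\mathbf M(z,f)-k$ for $f\le0\le k$. With monotonicity this gives nonexpansiveness, and thus local uniformity. The other properties follow by taking limits. ■

**Definition 1** *$\mathbf M$ is* asymptotically risk neutral *if $\mathbf M_\infty(z,\cdot)=E_z$ for every $z$.*

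**Example 1** The power mean $\mathbf M(z,f)=-(E_z|f|^\nu)^{1/\nu}$, $\nu\ge1$, is asymptotically risk neutral. It represents Epstein–Zin utility [6] with elasticity of substitution $\psi<1$ and risk aversion $R\ge1/\psi$, where $\nu=(R-1)/(1/\psi-1)$.

**Example 2** A translation invariant $\mathbf M$ equals $\mathbf M_\infty$, so it is asymptotically risk neutral only if it is the expectation. Examples are the minimum of expectations over a compact set of priors containing $P(z,\cdot)$, and the risk-sensitive operator [8]
$$\mathbf M(z,f)=-\theta^{-1}\log E_ze^{-\theta f},\qquad\theta>0.\tag{1}$$

Let $D(x,z)\subseteq X$ be the set of feasible successors of $x$, and let $D_z$ be the graph of $D(\cdot,z)$. The technology and the aggregator $W(x,y,z,\zeta)$ satisfy the following, where $|\cdot|$ is the Euclidean norm.

**W. 1** *$X\subset\mathbb R^n$ and each $D_z\subseteq X\times X$ are compact and convex. Some compact set $X_0\subset\operatorname{int}X$ meets every $D(x,z)$.*

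**W. 2** *For some $\alpha>0$, the function $W(x,y,z,\zeta)+\frac\alpha2(|x|^2+|y|^2)$ is continuous and concave on $D_z\times\mathbb R_-$.*

**W. 3** *There are $0<\beta\le\bar\beta<1$ such that, for $\zeta'\le\zeta\le0$,*
$$\beta(\zeta-\zeta')\le W(x,y,z,\zeta)-W(x,y,z,\zeta')\le\bar\beta(\zeta-\zeta').$$

**W. 4** *There are $m,C,\bar k>0$ such that $W(\cdot,0)\le-m$ and $W(\cdot,-\bar k)\ge-\bar k$, and any two values of $W$ at the same $\zeta\in[-\bar k,0]$ differ by at most $C$.*

We call $u(x,y,z)$ a *return* if it is continuous, strictly negative and strongly concave on each $D_z$. The aggregator $W=u+\beta\zeta$ then satisfies W.2–4, with $\alpha,m,C$ independent of $\beta$. Its objective is still non-additive when $\mathbf M$ is nonlinear.

**Proposition 2** *Under W.1–4 the Bellman equation*
$$v(x,z)=\sup_{y\in D(x,z)}W\big(x,y,z,\mathbf M(z,v(y,\cdot))\big)\tag{2}$$
*has a unique bounded nonpositive solution. It takes values in $[-\bar k,0]$ and is concave and upper semicontinuous in $x$. The supremum is attained at a unique point $h(x,z)$.*

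**Proof.** By W.3 and Proposition 1, the Bellman operator is a $\bar\beta$-contraction. It preserves the closed set of concave, upper semicontinuous functions with values in $[-\bar k,0]$. The maximand in (2) is therefore upper semicontinuous and strictly concave on a compact convex set. ■

Finite horizon returns converge uniformly over plans, so $v$ is the value function of the sequential problem of [17]. The *optimal plan* from $(x_0,z_0)$ means the process $x_{t+1}=h(x_t,z_t)$. Two plans $x_t,x'_t$ are always compared along the same shocks. A *stationary distribution* is an invariant law of the chain $(x_t,z_t)$.

Fix $\gamma\in(0,\min P]$ so small that $X_0\subseteq\gamma y'+(1-\gamma)X$ for every $y'\in X$. Every bounded concave $g$ on $X$ then satisfies
$$g(y)\ge\gamma\sup g+(1-\gamma)\inf g\qquad(y\in X_0).\tag{3}$$

**Lemma 1** *Under W.1–4, $\sup v\le-m/(1-\beta)$ and $\sup v-\inf v\le\Omega:=C/\gamma$.*

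**Proof.** Since $W(\cdot,\zeta)\le-m+\beta\zeta$, we have $\sup v\le-m+\beta\sup v$, which is the first bound.

Take two states $(x,z)$ and $(x',z')$. Let $y\in D(x,z)\cap X_0$, $y'=h(x',z')$ and $a=\min v(y',\cdot)$. By M.2 and (3), respectively,
$$\mathbf M(z',v(y',\cdot))\le\gamma a+(1-\gamma)\sup v,\qquad\mathbf M(z,v(y,\cdot))\ge\gamma a+(1-\gamma)\inf v.$$
So W.3–4 give $v(x',z')-v(x,z)\le C+(1-\gamma)(\sup v-\inf v)$. Take the supremum over both states. ■

A *weight at $(y,z)$* is a supergradient $q$ of $\mathbf M(z,\cdot)$ at $v(y,\cdot)$. Weights exist because $v<0$. Monotonicity and nonexpansiveness give $q\ge0$ and $\sum_{z'}q(z')\le1$.

**Lemma 2** *Take problems satisfying W.1–4 with common $X,X_0,m,C$ and with $\beta_j\to1$. Let $k_j=-\sup v_j$, and let $q_j$ be a weight at $(y_j,z)$. Along a subsequence, $v_j(y_j,\cdot)+k_j\to f$ and $q_j\to q\in\partial\mathbf M_\infty(z,f)$ for some $f$ and $q$.*

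**Proof.** By Lemma 1, $k_j\to\infty$ and $-\Omega\le v_j+k_j\le0$. Extract convergent subsequences and apply Proposition 4(i) of the Appendix to the functions $\mathbf M(z,\cdot-k_j)+k_j$ on a large open ball. ■

## 3 Turnpike theorems

We use a midpoint version of the classical value loss ([13], [7]), which requires no supporting prices:
$$J(x,x',z)=v\Big(\frac{x+x'}2,z\Big)-\frac{v(x,z)+v(x',z)}2\in[0,\Omega].$$

**Lemma 3** *Assume W.1–4. Let $y=h(x,z)$ and $y'=h(x',z)$, and let $q$ be a weight at $(\frac{y+y'}2,z)$. Then*
$$J(x,x',z)\ge\frac\alpha8\big(|x-x'|^2+|y-y'|^2\big)+\beta\sum_{z'}q(z')J(y,y',z').\tag{4}$$

**Proof.** Let $\bar x,\bar y$ be the midpoints. Put $f=v(\bar y,\cdot)$ and $d=J(y,y',\cdot)$, and let $\bar\zeta$ be the average of $\mathbf M(z,v(y,\cdot))$ and $\mathbf M(z,v(y',\cdot))$. By concavity,
$$\bar\zeta\le\mathbf M(z,f-d)\le\mathbf M(z,f)-q\cdot d.$$
Since $\bar y\in D(\bar x,z)$, W.3 gives $v(\bar x,z)\ge W(\bar x,\bar y,z,\bar\zeta)+\beta q\cdot d$. Applying W.2 to the first term yields (4). ■

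Exponential convergence uses a smoothness and interiority assumption.

**W. 5** *For some $L>\alpha$, $W(\cdot,y,z,\zeta)+\frac L2|\cdot|^2$ is convex on its domain. For some $\delta>0$, $h(x,z)\in D(x',z)$ whenever $x,x'\in X$ and $|x-x'|\le\delta$.*

The second requirement is automatic when $D(x,z)$ does not depend on $x$. Define
$$\rho=\sup\Big\{\sum_{z'}P(z,z')\log\frac{P(z,z')}{q(z')}:\ q\text{ is a weight at some }(y,z)\Big\}\in[0,\infty].$$
The next result says that $\rho$ is added to the discount rate in a curvature condition of the kind found in [16].

**Proposition 3** *Assume W.1–5 and*
$$\Lambda:=\rho-\log\beta+\log(1-\alpha/L)<0.\tag{5}$$
*Any two optimal plans satisfy $\limsup_t t^{-1}\log|x_t-x'_t|\le\Lambda/2$ almost surely. There is a unique stationary distribution, and $(x_t,z_t)$ converges to it in law from every initial state.*

**Proof.** Using the choice $h(x,z)$ at the points $x\pm d\in X$, with $|d|\le\delta$, gives
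$$v(x+d,z)+v(x-d,z)\ge2v(x,z)-L|d|^2.$$
Thus $v(\cdot,z)+\frac L2|\cdot|^2$ has nonnegative second differences along any sufficiently fine uniform subdivision of a segment. It is therefore midpoint convex, which means
$$J(x,x',z)\le\tfrac L8|x-x'|^2.\tag{6}$$

Put $J_t=J(x_t,x'_t,z_t)$, and after each history choose a weight $q_t$ as in Lemma 3. By (4) and (6),
$$J_t\prod_{j<t}\frac{\beta\,q_j(z_{j+1})}{(1-\alpha/L)P(z_j,z_{j+1})}$$
is a nonnegative supermartingale, so almost every sample path is bounded.

The variables $\log[P(z_j,z_{j+1})/q_j(z_{j+1})]$ are at least $\log\min P$ and have conditional means at most $\rho$. Since $P>0$, they are uniformly bounded. The strong law for martingale differences gives $\limsup t^{-1}\log J_t\le\Lambda$. As $|x_t-x'_t|^2\le8J_t/\alpha$, the first claim follows.

By (4) and (6), $h(\cdot,z)$ is Lipschitz, so compactness yields a stationary distribution. Couple the shocks of a stationary process with those of any other optimal process so that they agree after a finite time. The distance between the two processes then tends to zero, which proves convergence and uniqueness. ■

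**Theorem 1** *Let $\mathbf M$ be asymptotically risk neutral. Fix $X,X_0,\alpha,m,C$, and consider all problems satisfying W.1–4 with these data.*

i) *For every $\varepsilon>0$ there is $\beta_0<1$ such that, if $\beta\ge\beta_0$, any two optimal plans satisfy*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}E|x_t-x'_t|^2\le\varepsilon.\tag{7}$$

ii) *For every $L>\alpha$ there is $\beta_0<1$ such that, if $\beta\ge\beta_0$ and W.5 holds with this $L$, then (5) and all conclusions of Proposition 3 hold.*

**Proof.** By Lemma 2, the weights at $(y,z)$ tend to $P(z,\cdot)$ as $\beta\to1$, uniformly over $y$ and over the problems considered. Hence $\rho\to0$, which proves (ii).

For (i), fix $\eta\in(0,1)$. For $\beta$ close to one, all weights satisfy $\beta q\ge(1-\eta)P(z,\cdot)$. Then (4) gives
$$\tfrac\alpha8E|x_t-x'_t|^2\le EJ_t-EJ_{t+1}+\eta\Omega.$$
Summing over $t$ bounds the left side of (7) by $8\eta\Omega/\alpha$. ■

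**Remark 1** For the operator (1), Hoeffding's lemma gives $\rho\le\theta^2\Omega^2/8$. Under W.5, a patient agent therefore has a turnpike if $\theta$ is small relative to the given problem. The next section shows that no $\theta>0$ is small enough for all problems when there are at least two shocks.

## 4 Failure of the turnpike property

Until Theorem 4, suppose that $\mathbf M$ is not asymptotically risk neutral. All aggregators have the form $W=u+\beta\zeta$.

We first show that additive payoff shocks, which do not affect choices under expected utility, can keep the weights away from $P$.

**Lemma 4** *There are $f^*\in\mathbb R^Z$ and $z^\circ\in Z$ such that every $\mathbf M_\infty(z,\cdot)$ is differentiable at $f^*$, and the gradients $Q(z,\cdot)$ form a stochastic matrix $Q\ne P$ with $Q(z,z^\circ)>0$ for all $z$.*

**Proof.** The set $N=\{f:\mathbf M_\infty(z,f)\ge E_zf\text{ for all }z\}$ is closed, convex and invariant under adding constants. By hypothesis there is $f\notin N$. Choose $t$ with
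$$t\min P>\max_z\,[E_zf-\mathbf M_\infty(z,f)].\tag{8}$$
The vectors $f-t\mathbf 1_{\{z\}}$, $z\in Z$, have average $f-t/|Z|\notin N$. Hence $f^*=f-t\mathbf 1_{\{z^\circ\}}\notin N$ for some $z^\circ$. A small perturbation of $f$ preserves this and (8), and makes $f^*$ a common point of differentiability, by Proposition 4(ii).

Monotonicity and translation invariance make $Q$ stochastic. Moreover,
$$\mathbf M_\infty(z,f)\le\mathbf M_\infty(z,f^*)+tQ(z,z^\circ)\le E_zf-tP(z,z^\circ)+tQ(z,z^\circ),$$
so $Q(z,z^\circ)>0$ by (8). Finally, $0=\mathbf M_\infty(z,0)\le\mathbf M_\infty(z,f^*)-Q(z,\cdot)\cdot f^*$. Thus $Q=P$ would imply $f^*\in N$. ■

Set $c_z=f^*(z)-\mathbf M_\infty(z,f^*)-k_0$, with $k_0$ so large that all $c_z\le-2$.

**Lemma 5** *Fix a technology satisfying W.1 and a number $\eta>0$. There are $\varepsilon_0\in(0,1]$ and $\beta_0<1$ with the following property. If the return satisfies $|u(x,y,z)-c_z|\le\varepsilon_0$ and $\beta\in[\beta_0,1)$, then every weight $q$ at every $(y,z)$ satisfies*
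$$|\beta q(z')-Q(z,z')|\le\eta\qquad(z'\in Z).\tag{9}$$

**Proof.** Take any sequence of problems with $\sup|u_j-c_z|\to0$ and $\beta_j\to1$. By Lemma 2 it suffices to show that, along a subsequence, $v_j(y,\cdot)+k_j$ tends to $f^*$ plus a constant, uniformly in $y$.

The numbers $(1-\beta_j)k_j$ are bounded. By Lemma 1 we may therefore assume that
$$(1-\beta_j)k_j-k_0\to\mu,\qquad\sup_xv_j(x,\cdot)+k_j\to f^*+\overline d,\qquad\inf_xv_j(x,\cdot)+k_j\to f^*+\underline d.$$
Let $d=\gamma\overline d+(1-\gamma)\underline d$. Bound (2) above by monotonicity, and below by choosing $y\in X_0$ and using (3). In the limit,
$$\overline d(z)\le\mu+\mathbf M_\infty(z,f^*+\overline d)-\mathbf M_\infty(z,f^*)\le\mu+Q(z,\cdot)\cdot\overline d,\tag{10}$$
$$\underline d(z)\ge\mu+\mathbf M_\infty(z,f^*+d)-\mathbf M_\infty(z,f^*).\tag{11}$$
Adding a common constant to $\overline d$ and $\underline d$ preserves these inequalities, so assume $\min\underline d=0$. Then $d\ge\gamma\overline d\ge0$.

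At a maximizer of $\overline d$, (10) gives $\mu\ge0$. At a minimizer $z$ of $\underline d$, (11) then forces $\mu=0$ and $\mathbf M_\infty(z,f^*+d)=\mathbf M_\infty(z,f^*)$. By monotonicity, $\mathbf M_\infty(z,\cdot)$ is constant on the segment between these points. Hence $Q(z,\cdot)\cdot d=0$, and so $\overline d(z^\circ)=0$.

At a maximizer $z$ of $\overline d$, (10) now gives $\max\overline d\le(1-Q(z,z^\circ))\max\overline d$. Therefore $\overline d=\underline d=0$. ■

The two constructions below share a state space. Let $n$ be the number of distinct pairs $(P(z,\cdot),\mathbf M(z,\cdot))$. Assign one coordinate vector of $\mathbb R^n$ to each pair, and write $e_z$ for the one belonging to $z$. Let $X$ be the convex hull of the vectors $\pm e_z$. With i.i.d. shocks and $\mathbf M$ independent of $z$, this is just $X=[-1,1]$.

Choose slopes $s(z,z')\in(0,3/2)$, depending on $z$ only through $e_z$, such that
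$$\omega_z:=\sum_{z'}Q(z,z')s(z,z')^2<1\ \text{ for all }z,\qquad\lambda:=\sum_{z,z'}\pi(z)P(z,z')\log s(z,z')>0.\tag{12}$$
To see that this is possible, take $s^2=2tP/(P+Q)$ entrywise, with $t<1$. The inequality $2PQ/(P+Q)\le(P+Q)/2$ gives $\omega_z\le t$. Also, $2\lambda-\log t$ is the average relative entropy of $P$ with respect to $(P+Q)/2$. This is positive, so $\lambda>0$ for $t$ close to one.

Let $\ell_{z'}$ be the linear functional with $\ell_{z'}(e_z)=s(z,z')$.

**Theorem 2** *Suppose $\mathbf M$ is not asymptotically risk neutral. There are a technology satisfying W.1 with $D(x,z)$ independent of $x$, a quadratic return, and numbers $\beta_0<1$ and $\delta>0$ with the following property. For every $\beta\in[\beta_0,1)$ there are three ergodic stationary distributions, under which the sum of the coordinates of $x$ has mean at least $\delta$, zero, and at most $-\delta$, respectively.*

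**Proof.** Choose $\eta>0$ with $\omega':=\max_z\sum_{z'}(Q(z,z')+\eta)s(z,z')^2<1$, and put $A=2/(1-\omega')$. Choose $K$ so large that $\sigma=sK/(K+2A)$ still satisfies $\sum\pi(z)P(z,z')\log\sigma(z,z')>0$. Define
$$D(x,z)=\{we_z:|w|\le1\},\qquad u(x,we_z,z)=c_z-\varepsilon\big[|x|^2+K(w-\ell_z(x))^2\big].$$
By Lemma 5, fix $\varepsilon>0$ and $\beta_0$ so that (9) holds for all $\beta\ge\beta_0$.

By symmetry, $v(\cdot,z)$ is even. Hence
$$G_z(w)=\varepsilon^{-1}\big[\mathbf M(z,v(0,\cdot))-\mathbf M(z,v(we_z,\cdot))\big]$$
is convex, even and nonnegative, with $G_z(0)=0$. Equation (2) gives
$$\frac{v(0,z')-v(we_z,z')}\varepsilon=w^2+\min_{|w'|\le1}\big[K(w'-s(z,z')w)^2+\beta G_{z'}(w')\big].\tag{13}$$
The minimizer $\varphi_{zz'}(w)$ is a proximal map evaluated at $s(z,z')w$. It is thus continuous, odd and nondecreasing, with $|\varphi_{zz'}(w)|\le s(z,z')|w|$.

*Step 1: a local bound on $G$.* If $q$ is a weight at $(we_z,z)$, then $G_z(w)$ is at most the $q$-weighted sum of the expressions (13). The choice $w'=0$ gives $G_z(w)\le(1+3K)w^2$. For $|w|\le2/3$, the choice $w'=s(z,z')w$ and (9) give
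$$G_z(w)\le w^2+\sum_{z'}(Q(z,z')+\eta)\,G_{z'}(s(z,z')w).$$
Iterating $j$ times,
$$G_z(w)\le\big[(1-\omega')^{-1}+(\omega')^j(1+3K)\big]w^2\qquad\text{for }|w|\le(2/3)^j.$$
So $G_z(w)\le Aw^2$ for $|w|\le3r$, where $r\in(0,1/3]$ does not depend on $\beta$.

*Step 2: the origin repels.* Let $0<w\le r$ and $w'=\varphi_{zz'}(w)\in[0,3r/2]$. The right derivative of $G_{z'}$ at $w'$ is at most $4Aw'$: it is at most $G_{z'}(2w')/w'$ if $w'>0$, and it is zero if $w'=0$. Optimality gives $2K(s(z,z')w-w')\le4Aw'$. By monotonicity,
$$\varphi_{zz'}(w)\ge\sigma(z,z')\min(w,r)\qquad(0\le w\le1).\tag{14}$$

*Step 3: stationary plans.* Take a two-sided stationary shock sequence. Write $\varphi_j=\varphi_{z_{-j-1}z_{-j}}$ and $\sigma_j=\sigma(z_{-j-1},z_{-j})$. The numbers $\varphi_1\circ\dots\circ\varphi_j(1)$ decrease to a limit $w^+$. Induction on (14) gives
$$w^+\ge r\inf_{j\ge1}\sigma_1\cdots\sigma_j.$$
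The right side does not depend on $\beta$, and it is almost surely positive by the ergodic theorem. Let $\delta$ be its mean.

Put $x_0=w^+e_{z_{-1}}$, and define $x_t$ by shifting the shock sequence. Continuity gives $x_{t+1}=h(x_t,z_t)$. Since $x_t$ is a fixed function of past shocks, $(x_t,z_t)$ is a stationary ergodic version of the optimal Markov chain. So are $(-x_t,z_t)$ and $(0,z_t)$. ■

This example relies on a steady state common to all shocks. The next one survives every small perturbation of the return. The use of tent maps as optimal policies follows [19].

**Theorem 3** *Suppose $\mathbf M$ is not asymptotically risk neutral. There are a polyhedral technology satisfying W.1, a nonempty $C^2$-open set of returns, and numbers $\beta_0<1$ and $\delta>0$ such that:*

i) *all these returns and all $\beta\in[\beta_0,1)$ have the same optimal policy, $h(x,z)=(1-|\ell_z(x)|)e_z$, for suitable slopes satisfying (12);*

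ii) *for every $(x_0,z_0)$ and Lebesgue almost every $x'_0\in X$, the dates at which $|x_t-x'_t|>\delta$ almost surely have lower density at least $\delta$.*

**Proof.** Let
$$D(x,z)=\{we_z:-1\le w\le1-|\ell_z(x)|\},\qquad\tau_{zz'}(w)=1-s(z,z')|w|.$$
Each $D(x,z)$ contains $-e_z/2$, so W.1 holds. Each $\tau_{zz'}$ maps $[-1,1]$ into $(-1/2,1]$.

The image of $1$ under a composition of these maps is the value of one of countably many polynomials in the slopes, each with constant term one. Since (12) is an open condition, we may choose the slopes so that none of these polynomials vanishes. Then no orbit of $1$ hits $0$, and so none returns to $1$.

*Step 1: a positive marginal value.* On $L^\infty([-1,1])^Z$ define
$$(\mathcal Lp)_z(w)=-\operatorname{sgn}(w)\sum_{z'}Q(z,z')s(z,z')\,p_{z'}(\tau_{zz'}(w)).$$
By the Cauchy–Schwarz inequality, $\|\mathcal L\|\le\xi:=\max_z\sqrt{\omega_z}<1$. Choose $N$ with $\xi^{N+1}/(1-\xi)\le1/2$. Then choose $r>0$ such that all compositions of length $1,\dots,N$ map $[1-2r,1]$ into $[-1,1-2r)$.

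Let $\chi:[-1,1]\to[0,1]$ be smooth, equal to one on $[1-r,1]$ and to zero below $1-2r$. The series $\sum_{j\ge0}\mathcal L^j\chi$ is bounded. On $[1-r,1]$ its terms $j=1,\dots,N$ vanish, so there it is at least $1/2$. For small $\kappa>0$, therefore,
$$p_z(w):=1-w+\kappa\sum_{j\ge0}(\mathcal L^j\chi)_z(w)\ge\kappa/2\quad\text{a.e. on }[-1,1].\tag{15}$$
Fix $0<a<1-\xi^2$, and let $U_z$ be a primitive of
$$U'_z(w)=1-(1-\omega_z-a)w+\kappa\chi(w).$$
Take $\kappa$ small enough that also $U''_z<0$. Since $\mathcal L$ sends the function $1-w$ to $-\omega_zw$,
$$p_z(w)=U'_z(w)-aw+(\mathcal Lp)_z(w).\tag{16}$$

*Step 2: the returns.* Consider
$$u(x,we_z,z)=c_z+\varepsilon\Big[U_z(w)-\frac a2|x|^2+b(x,w,z)\Big],$$
where $b$ has $C^2$ norm less than $\eta$ on $X\times[-1,1]$. For small $\eta$ these functions are strongly concave. We fix $\eta$ in Step 3, independently of $\varepsilon$ and $\beta$. Lemma 5 then supplies $\varepsilon$ and $\beta_0$ such that (9) holds for all such $b$ and all $\beta\ge\beta_0$.

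The function $F_z(w)=U_z(w)+\beta\varepsilon^{-1}\mathbf M(z,v(we_z,\cdot))$ is concave and upper semicontinuous, hence continuous on $[-1,1]$. At $(x,z)$ the agent maximizes the concave function $F_z+b(x,\cdot,z)$. In particular,
$$v(we_z,z')=c_{z'}+\varepsilon\Big[-\frac a2w^2+H(w,\tau_{zz'}(w))\Big],$$
where $H(w,t)=\max_{-1\le w'\le t}[F_{z'}(w')+b(we_z,w',z')]$.

The function $H$ is $\eta$-Lipschitz in $w$. By concavity, its derivative in $t$ is the positive part of the derivative of the maximand, which is within $\eta$ of $(F'_{z'}(t))^+$. This last function is bounded on $[-1/2,1]$. Thus $H(w,\tau_{zz'}(w))-\int_{-1/2}^{\tau_{zz'}(w)}(F'_{z'})^+$ is $3\eta$-Lipschitz in $w$.

Proposition 4(iii) now gives, for almost every $w$ and a weight $q$ at $(we_z,z)$,
$$F'_z(w)=U'_z(w)+\sum_{z'}\beta q(z')\Big[-aw-\operatorname{sgn}(w)s(z,z')\big(F'_{z'}(\tau_{zz'}(w))\big)^++R_{zz'}(w)\Big],\tag{17}$$
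with $|R_{zz'}|\le3\eta$. In particular, $F'_z$ is essentially bounded.

*Step 3: the constraint binds.* Let $\Delta=\max_z\|F'_z-p_z\|_\infty<\infty$. Since $p\ge0$, also $\|(F'_z)^+-p_z\|_\infty\le\Delta$. Subtracting (16) from (17) and using (9),
$$\Delta\le\big(\xi+\tfrac32|Z|\eta\big)\Delta+\eta|Z|\big(a+\tfrac32\|p\|_\infty\big)+3\eta.$$
Fix $\eta$ so small that this forces $\Delta+\eta<\kappa/2$. By (15), $F_z+b(x,\cdot,z)$ is then strictly increasing. The largest feasible $w$ is optimal, which proves (i).

For $t\ge1$ we have $x_t=w_te_{z_{t-1}}$, with $w_1=1-|\ell_{z_0}(x_0)|$ and $w_{t+1}=\tau_{z_{t-1}z_t}(w_t)$. The average logarithmic slope tends almost surely to $\lambda>0$. Preimages of null sets under $x'_0\mapsto w'_1$ are null. Hence (ii) follows from Proposition 5 of the Appendix and Fubini's theorem. ■

We can now state the characterization.

**Theorem 4** *Let $Z$ be finite, let $P>0$, and let $\mathbf M$ satisfy M.1–2. For problems with $W=u+\beta\zeta$, the following are equivalent.*

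i) *$\mathbf M$ is asymptotically risk neutral.*

ii) *For every technology satisfying W.1, every return and every $\varepsilon>0$, all pairs of optimal plans satisfy (7) once $\beta$ is close enough to one.*

iii) *For every technology satisfying W.1 with $D(x,z)$ independent of $x$, and every $C^2$ return, the stationary distribution is unique once $\beta$ is close enough to one.*

*If $\mathbf M$ is translation invariant, these hold if and only if $\mathbf M(z,\cdot)=E_z$ for all $z$.*

**Proof.** The problems in (iii) satisfy W.5 with $L$ independent of $\beta$. So Theorem 1 shows that (i) implies (ii) and (iii). If (i) fails, Theorem 2 contradicts (iii). Also, by Theorem 3 and Fatou's lemma, the left side of (7) is at least $\delta^3$ for one pair of initial states and all $\beta\ge\beta_0$, contradicting (ii). The last claim follows from Example 2. ■

## 5 Indeterminacy without impatience

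Boldrin and Montrucchio [3] showed that any $C^2$ map is an optimal policy if discounting is heavy enough. Mitra and Sorger [15] extended this to Lipschitz maps. Adapting their construction, we show that risk sensitivity and one contracting shock, however unlikely, can take the place of heavy discounting.

**Theorem 5** *Let $\mathbf M$ be given by (1). Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $D(x,z)=X$. Let $\varphi_z:X\to X$, $z\in Z$, be Lipschitz maps, at least one of them a strict contraction. There are a return $u$ and a smooth function $g(y,z)$, concave in $y$, such that for every $\beta\in(0,1)$ the aggregator*
$$W=u(x,y,z)+(1-\beta)g(y,z)+\beta\zeta$$
*has optimal policy $h(\cdot,z)=\varphi_z$. It satisfies W.2–4 with $\alpha,m,C$ independent of $\beta$.*

**Proof.** Let $s_z$ be the Lipschitz constants, with $s_{z^\circ}<1$. Choose $a_z>s_z^2$ with $a_{z^\circ}<1$. Put $f=-t\mathbf 1_{\{z^\circ\}}$, and let $Q(z,\cdot)$ be the probability vector proportional to $P(z,\cdot)e^{-\theta f}$. For large $t$, $\sum_{z'}Q(z,z')a_{z'}<1$ for all $z$.

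Define $V(x,z)=f(z)-\varepsilon a_z|x|^2$ and $g(y,z)=\mathbf M(z,V(y,\cdot))$. Then $g(\cdot,z)$ is concave. As $\varepsilon\to0$, its Hessian divided by $\varepsilon$ tends to $-2\sum_{z'}Q(z,z')a_{z'}I$, uniformly on $X$. Fix $\varepsilon$ so small that
$$0\le B_z(y,y'):=g(y',z)+\nabla g(y',z)\cdot(y-y')-g(y,z)\le\varepsilon|y-y'|^2.$$
Choose $\kappa>0$ with $\kappa(1+s_z^2)\le\varepsilon(a_z-s_z^2)$ for all $z$, and set
$$u_1(x,y,z)=V(x,z)-g(y,z)+\min_{x'\in X}\Big[(\varepsilon a_z-\kappa)|x-x'|^2-B_z(y,\varphi_z(x'))-\kappa|y-\varphi_z(x')|^2\Big].$$
The function $u_1+\kappa(|x|^2+|y|^2)$ is the minimum of a compact family of affine functions of $(x,y)$. So $u_1$ is continuous and strongly concave.

Taking $x'=x$ shows that $u_1+g\le V-\kappa|y-\varphi_z(x)|^2$. At $y=\varphi_z(x)$, the bracket is nonnegative for every $x'$, by the choice of $\kappa$. Hence $u_1+g$ has maximum $V(x,z)$ over $y$, attained only at $\varphi_z(x)$.

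Let $u=u_1-k$ with $k=1+\max|u_1|+\max|g|$. Then W.2–4 hold with constants $\alpha,m,C$ independent of $\beta$. By translation invariance, $V-k/(1-\beta)$ solves (2), with maximizer $\varphi_z(x)$. ■

## A Appendix

### A.1 Supergradients

**Proposition 4** *Let $g$ and $g_j$ be finite concave functions on an open convex set $O\subseteq\mathbb R^Z$.*

i) *If $g_j\to g$ pointwise, $f_j\to f\in O$ and $q_j\in\partial g_j(f_j)$, then every limit point of $(q_j)$ lies in $\partial g(f)$.*

ii) *$g$ is differentiable almost everywhere.*

iii) *If a curve $f(\cdot)$ in $O$ and the composition $g\circ f$ are both differentiable at $w$, then $(g\circ f)'(w)=q\cdot f'(w)$ for every $q\in\partial g(f(w))$.*

**Proof.** Parts (i) and (ii) are contained in Theorems 24.5 and 25.5 of [20]. For (iii), the function $g(f(\cdot))-q\cdot f(\cdot)$ has a maximum at $w$. ■

### A.2 Compositions of tent maps

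The following argument counts intervals of monotonicity, in the manner of [14].

**Proposition 5** *Let $S\subset(0,2]$ be finite and let $\lambda>0$. There is $\delta>0$ with the following property. Suppose that $s_t\in S$ and $T^{-1}\sum_{t\le T}\log s_t\to\lambda$, and consider orbits $w_{t+1}=1-s_t|w_t|$ in $[-1,1]$. For every $w_1$ and almost every $w'_1$, the dates at which $|w_t-w'_t|>\delta$ have lower density at least $\delta$.*

**Proof.** Choose an integer $N$ with $(\log4)/N<\lambda/3$, and $\vartheta\in(0,1)$ with $\vartheta\log2<\lambda/3$. A composition of $N$ of the maps has at most $2^N$ *laps*, that is, maximal closed intervals on which it is affine. There are finitely many such compositions. Choose $\delta\le\vartheta/N$ such that all their laps are longer than $2\delta$. An interval of length $2\delta$ then meets at most two laps of any one composition.

Split time into blocks of length $N$. Call a block *separated* if $|w_t-w'_t|>\delta$ at its first date. Let $A_k$ be the set of $w'_1$ for which at most $\vartheta k$ of the first $k$ blocks are separated.

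At the start of each block, record a lap of that block's composition containing $w'_t$. There are at most $2^k$ choices for the set of separated blocks. There are at most $2^N$ possible laps in a separated block, and two in any other. So points of $A_k$ have at most $4^k2^{N\vartheta k}$ records.

The points compatible with one record form an interval on which the composition of the first $kN$ maps is affine, with absolute slope $\prod_{t\le kN}s_t$. Therefore
$$\operatorname{Leb}(A_k)\le2\cdot4^k\,2^{N\vartheta k}\prod_{t\le kN}s_t^{-1}\le e^{-kN\lambda/3+o(k)}.$$
By the Borel–Cantelli lemma, almost every $w'_1$ lies in only finitely many $A_k$. For such a point, the lower density is at least $\vartheta/N\ge\delta$. ■

## References

[1] Bäuerle N. and A. Jaśkiewicz (2018), Stochastic optimal growth model with risk sensitive preferences, *Journal of Economic Theory* **173**: 181–200.

[2] Blume L. and D. Easley (2006), If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets, *Econometrica* **74**: 929–966.

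[3] Boldrin M. and L. Montrucchio (1986), On the indeterminacy of capital accumulation paths, *Journal of Economic Theory* **40**: 26–39.

[4] Brock W.A. and M. Majumdar (1978), Global asymptotic stability results for multisector models of optimal growth under uncertainty when future utilities are discounted, *Journal of Economic Theory* **18**: 225–243.

[5] Brock W.A. and L.J. Mirman (1972), Optimal economic growth and uncertainty: the discounted case, *Journal of Economic Theory* **4**: 479–513.

[6] Epstein L.G. and S.E. Zin (1989), Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework, *Econometrica* **57**: 937–969.

[7] Föllmer H. and M. Majumdar (1978), On the asymptotic behavior of stochastic economic processes, *Journal of Mathematical Economics* **5**: 275–287.

[8] Hansen L.P. and T.J. Sargent (1995), Discounted linear exponential quadratic Gaussian control, *IEEE Transactions on Automatic Control* **40**: 968–971.

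[9] Joshi S. (1995), Recursive utility and optimal growth under uncertainty, *Journal of Mathematical Economics* **24**: 601–617.

[10] Lucas R.E. and N.L. Stokey (1984), Optimal growth with many consumers, *Journal of Economic Theory* **32**: 139–171.

[11] Ma Q., J. Stachurski and B. Wu (2026), Risk sensitivity and stationary equilibrium in incomplete markets, arXiv:2610.30956.

[12] Marimon R. (1989), Stochastic turnpike property and stationary equilibrium, *Journal of Economic Theory* **47**: 282–306.

[13] McKenzie L.W. (1983), Turnpike theory, discounted utility, and the von Neumann facet, *Journal of Economic Theory* **30**: 330–352.

[14] Misiurewicz M. and W. Szlenk (1980), Entropy of piecewise monotone mappings, *Studia Mathematica* **67**: 45–63.

[15] Mitra T. and G. Sorger (1999), Rationalizing policy functions by dynamic optimization, *Econometrica* **67**: 375–392.

[16] Montrucchio L. (1995), A new turnpike theorem for discounted programs, *Economic Theory* **5**: 371–382.

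[17] Montrucchio L. and F. Privileggi (2024), Negative dynamic programming with non-additively time-separable objectives, Working Paper 04/24, Department of Economics and Statistics "Cognetti de Martiis", University of Turin.

[18] Montrucchio L. and G. Sorger (1996), Topological entropy of policy functions in concave dynamic optimization models, *Journal of Mathematical Economics* **25**: 181–194.

[19] Nishimura K. and M. Yano (1995), Nonlinear dynamics and chaos in optimal growth: an example, *Econometrica* **63**: 981–1001.

[20] Rockafellar R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.

[21] Scheinkman J.A. (1976), On optimal steady states of n-sector growth models when utility is discounted, *Journal of Economic Theory* **12**: 11–30.

[22] Schießl J., R. Ou, M.H. Baumann, T. Faulwasser and L. Grüne (2025), Towards turnpike-based performance analysis of risk-averse stochastic predictive control, arXiv:2504.00701.
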